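# THE EXACT LIMIT OF MONOTONE BACKTRACKING WITH A SUPPLEMENT SET OF SIZE L

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A backtracking pursuit holds $K$ candidate indices, adds a supplement set of $L$ more, and prunes back to $K$. Chen and Gu proved recovery for every $L$, under a restricted isometry bound that tends to zero with $L/K$. This paper determines how far such a guarantee can be raised when the rules for adding and pruning are arbitrary, provided that the residual never increases. For all $L<K$, repeatedly making the best exchange of at most $L$ indices recovers every $K$-sparse signal, from every starting set, if
$$\delta_{2K}<1-\frac{2(K-L)}{(\sqrt K+\sqrt{K-L})^2}.$$
Above this value there is an instance with a wrong candidate set that no such rule can leave. The worst-case contraction factor is also found exactly. For unit-norm columns, the threshold is placed between two explicit bounds, both of which tend to $(\sqrt5-1)/2$ as $L/K\to0$. Below that constant, single exchanges already give stable recovery for such matrices, at $O(MN)$ operations per iteration.

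***Index Terms*—** Sparse recovery, backtracking, supplement size, spurious local minima, sharp restricted isometry threshold.

## 1. INTRODUCTION

Sparse recovery asks for a vector $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero entries, given
$$\mathbf y=\mathbf A\mathbf x,\tag{1}$$
where $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. Guarantees are usually stated through the restricted isometry constant (RIC) $\delta_s$. This is the least $\delta$ such that the Gram matrix of any $s$ columns of $\mathbf A$ has its spectrum in $[1-\delta,1+\delta]$.

For $l_1$ minimization the sharp condition is $\delta_{2K}<1/\sqrt2$ [4]. Greedy methods are cheaper, but their limits are less well understood. Among them, subspace pursuit (SP) [2] and CoSaMP [3] enlarge a candidate support and then prune it.

### 1.1. Related Works

Chen and Gu [1] let the enlargement have any size $L$, and called the method backtracking matching pursuit (BMP). For $L<K$ they proved recovery when $\delta_{2K+L}\le L/(12K+4L)$, and their experiments favored $L=0.25K$. For the larger sizes, known conditions include $\delta_{3K}<0.4859$ for SP [5] and $\delta_{4K}<0.5102$ for CoSaMP [6].

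The closest results for small $L$ are due to Jain, Tewari and Dhillon [7]. They state the condition $\delta_{2K+L}\le0.35$ for the same two-stage iteration on signals with $\pm1$ entries. They also give a residual-decreasing method that replaces up to $L$ indices and succeeds when $2\delta_{2K}+\delta_{2L}<1$. For $L=1$ this covers $\delta_{2K}<0.499$ with $\delta_2<0.002$. Axiotis and Sviridenko [8] treat single replacements for general convex losses, with $K$ candidates and a $k$-sparse target. They require a restricted condition number $\kappa<2\sqrt{K/k}$. Exchange methods themselves are classical [9], and their local minima are studied in [10, 11].

Since the rules for adding and pruning can be redesigned, as in [15], it is natural to ask what limit the size $L$ alone imposes. This paper answers that question for all rules that do not increase the residual. The critical condition number is
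$$\kappa^*=\frac{k}{k-L}+2\sqrt{\frac{K}{k-L}},\qquad L<k\le K.\tag{2}$$
For least squares, this exceeds the sufficient conditions of [7, 8] already at $L=1$, and no rule in the class can go beyond it. As $L/k\to0$, formula (2) takes the form $1+2\sqrt{K/k}$ of Zhang's sharp threshold for low-rank factorization [12]. We know of no earlier sharp result that depends on $L$.

The positive results use Maurey's idea of random sparsification [13]. The first example is a rank-one perturbation of a multiple of the identity, a device familiar from lower bounds for $l_1$ recovery [4, 14].

## 2. MONOTONE BACKTRACKING

For an index set $S$, let
$$f(S)=\min_{\mathbf z}\|\mathbf y-\mathbf A_S\mathbf z\|^2$$
be its residual energy. All norms are Euclidean. Candidate sets have $K$ elements, and $S'$ is a *neighbor* of $S$ if $|S'\setminus S|\le L$. Adding $L$ indices and pruning back to $K$ always produces a neighbor.

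A *descent rule* is any procedure that moves from the current set to a neighbor without increasing $f$. It may be randomized, use unlimited computation, or even know $\mathbf x$. A set $S$ is a *trap* if $f(S)>0$ and every other neighbor has strictly larger energy. No descent rule can leave a trap.

The positive results concern the rule in Table 1, which we call best exchange pursuit (BEP).

**Table 1.** Best Exchange Pursuit

| Step | Operation |
|---|---|
| Input | $\mathbf A,\mathbf y,K,L$ and a candidate set $T^0$ |
| Repeat | let $T^l$ minimize $f$ among the neighbors of $T^{l-1}$ |
| Until | $f(T^l)=f(T^{l-1})$ |
| Output | the least-squares solution on $T^l$ |

Let $\mathrm{maxind}\{\mathbf v,s\}$ denote the positions of the $s$ entries of $\mathbf v$ that are largest in magnitude. BMP starts from $\mathrm{maxind}\{\mathbf A^{\mathrm T}\mathbf y,K\}$. It adds the $L$ columns most correlated with the residual, solves least squares, and keeps the $K$ largest coefficients. It becomes a descent rule if steps that raise the residual are rejected, as in [2]. The version in [1] has no such test, so it is treated separately in Proposition 1.

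We allow $\mathbf x$ to have at most $k\le K$ nonzero entries, and write $T$ for its support. If $\delta_{K+k}<1$ and $f(S)=0$, the least-squares solution on $S$ is $\mathbf x$. For $0<\delta<1$, put
$$\alpha=\frac1{1+\delta},\qquad \beta=\frac1{1-\delta},\qquad \kappa=\frac\beta\alpha,\qquad c=\frac1{1-\delta^2}=\alpha\beta=\frac{\alpha+\beta}2 .$$

## 3. PERFORMANCE GUARANTEES AND THEIR LIMITS

The main result gives the exact worst-case progress of one iteration.

**Theorem 1.** *Let $1\le L<k\le K$ and $0<\delta<1$. Define*
$$C=\max_{\substack{a,b\ge0\\ a+b=\kappa-1}}\ (1+a)\left(\frac{k}{k-L}+\frac{aK}{K+bL}\right)^{-1}.\tag{3}$$

*(i) If $\delta_{K+k}\le\delta$ and $\mathbf x$ is $k$-sparse, every candidate set $S$ has a neighbor $S'$ with*
$$f(S')\le\min\{C,1\}\,f(S).\tag{4}$$

*(ii) There are $\mathbf A$ with $M<N$ and $\delta_{K+k}\le\delta$, a $k$-sparse $\mathbf x$, and a set $S$ with $f(S)>0$ whose best neighbor gives equality in (4). If $C>1$, this $S$ is a trap.*

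*(iii) $C-1$ has the same sign as $\kappa-\kappa^*$.*

*Hence BEP recovers every $k$-sparse signal from every starting set when $\delta_{K+k}\le\delta$ and $\kappa<\kappa^*$. When $\kappa>\kappa^*$, no descent rule has this guarantee.*

*Proof.* There are five parts. The first bounds the energy after a random exchange, and the second reduces that bound to a scalar inequality. Both are written for an arbitrary $\mathbf y$ and an arbitrary set $T$ with $|T|\le k$, because they are reused later. The other three parts prove (i), (ii) and (iii).

**Random exchange.** Put
$$R=T\setminus S,\qquad W=S\setminus T,\qquad r=|R|,\qquad w=|W|.$$
Then $w\ge r+K-k$. If $r\le L$, some neighbor contains $T$ and has energy at most $f(T)$. Assume from now on that $r>L$.

Let $U=S\cup T$ and $\mathbf G=\mathbf A_U^{\mathrm T}\mathbf A_U$. Write $\mathbf y=\mathbf A_U\boldsymbol\xi+\mathbf y_\perp$ with $\mathbf A_U^{\mathrm T}\mathbf y_\perp=0$. Let $\mathbf H$ be the principal submatrix of $\mathbf G^{-1}$ on $R\cup W$, so that $\alpha\mathbf I\preceq\mathbf H\preceq\beta\mathbf I$. The Schur complement formula gives
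$$f(S)=\|\mathbf y_\perp\|^2+\boldsymbol\xi_R^{\mathrm T}(\mathbf H_{RR})^{-1}\boldsymbol\xi_R,\qquad f(T)=\|\mathbf y_\perp\|^2+\boldsymbol\xi_W^{\mathrm T}(\mathbf H_{WW})^{-1}\boldsymbol\xi_W.\tag{5}$$

Choose $L$-element sets $I\subset R$ and $J\subset W$ uniformly and independently. For $\mathbf v\in\mathbb R^U$, define $\tilde{\mathbf v}$ by multiplying $\mathbf v$ by $r/L$ on $I$, by $w/(w-L)$ on $W\setminus J$, by $1$ on $S\cap T$, and by $0$ elsewhere. Then $\tilde{\mathbf v}$ is supported on the neighbor $(S\setminus J)\cup I$, and its mean is $\mathbf v$. With $\mathbf e=\tilde{\mathbf v}-\mathbf v$, independence gives
$$\mathbb E\|\mathbf A_U(\boldsymbol\xi-\tilde{\mathbf v})\|^2=\|\mathbf A_U(\boldsymbol\xi-\mathbf v)\|^2+\mathbb E\|\mathbf A_R\mathbf e_R\|^2+\mathbb E\|\mathbf A_W\mathbf e_W\|^2.\tag{6}$$
The variances are
$$\mathbb E\|\mathbf e_R\|^2=\frac{r-L}{L}\|\mathbf v_R\|^2,\qquad \mathbb E\|\mathbf e_W\|^2=\frac{L}{w-L}\|\mathbf v_W\|^2 .$$

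Call $d$ *admissible* if $\mathbb E\|\mathbf A_Z\mathbf e_Z\|^2\le d\,\mathbb E\|\mathbf e_Z\|^2$ for $Z=R,W$ and all $\mathbf v$. The value $d=1+\delta$ is always admissible. For an admissible $d$, set
$$s_R=\frac{L}{d(r-L)},\qquad s_W=\frac{w-L}{dL},\qquad \mathbf D=\mathrm{diag}(s_R\mathbf I_R,\,s_W\mathbf I_W).$$
The right side of (6) is then at most
$$(\boldsymbol\xi-\mathbf v)^{\mathrm T}\mathbf G(\boldsymbol\xi-\mathbf v)+\|\mathbf v_R\|^2/s_R+\|\mathbf v_W\|^2/s_W .$$
Minimizing over $\mathbf v_{S\cap T}$ replaces $\mathbf G$ by $\mathbf H^{-1}$ on $R\cup W$. Minimizing over the remaining entries shows that the best neighbor $S'$ satisfies
$$f(S')\le\|\mathbf y_\perp\|^2+\boldsymbol\xi_{R\cup W}^{\mathrm T}(\mathbf H+\mathbf D)^{-1}\boldsymbol\xi_{R\cup W}.\tag{7}$$

**Reduction to two dimensions.** Consider the Schur complement
$$\boldsymbol\Sigma=\mathbf H_{RR}+s_R\mathbf I-\mathbf H_{RW}(\mathbf H_{WW}+s_W\mathbf I)^{-1}\mathbf H_{WR}.$$
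Suppose that $\mu\ge0$ satisfies
$$s_R-\frac{a'b'}{\alpha+b'+s_W}\ge\mu(\alpha+a')\quad\text{for all }a',b'\ge0\text{ with }a'+b'=\beta-\alpha.\tag{8}$$
We claim that
$$\boldsymbol\Sigma\succeq(1+\mu)\mathbf H_{RR}.\tag{9}$$

The claim says that, for all $\mathbf u$ supported on $R$ and $\mathbf v$ supported on $W$,
$$\mathrm{tr}(\mathbf H\mathbf B)+s_R\|\mathbf u\|^2+s_W\|\mathbf v\|^2\ge0,\qquad \mathbf B=(\mathbf u+\mathbf v)(\mathbf u+\mathbf v)^{\mathrm T}-(1+\mu)\mathbf u\mathbf u^{\mathrm T}.$$
By continuity we may take both vectors nonzero. On their span, $\mathbf B$ has one positive and one negative eigenvalue. The trace therefore does not increase if $\mathbf H$ is replaced by $\alpha\mathbf I+\mathbf n\mathbf n^{\mathrm T}$, where $\mathbf n$ is an eigenvector for the negative eigenvalue and $\|\mathbf n\|^2=\beta-\alpha$.

Let $a',b'$ be the squared coordinates of $\mathbf n$ in the orthonormal basis $\mathbf u/\|\mathbf u\|$, $\mathbf v/\|\mathbf v\|$. After the replacement, the expression is at least
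$$[s_R-\mu(\alpha+a')]\|\mathbf u\|^2-2\sqrt{a'b'}\,\|\mathbf u\|\|\mathbf v\|+(\alpha+b'+s_W)\|\mathbf v\|^2.$$
This is nonnegative by (8), which proves (9).

When $\mathbf y=\mathbf A\mathbf x$ and $T$ is the support of $\mathbf x$, we have $\mathbf y_\perp=0$ and $\boldsymbol\xi_W=0$. Then (5), (7) and (9) give
$$f(S')\le\mathbf x_R^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf x_R\le f(S)/(1+\mu).\tag{10}$$

**Proof of (i).** Since $S$ is its own neighbor, assume $C<1$. Take $d=1+\delta$, and write $a'=\alpha a$, $b'=\alpha b$. With $1+\mu=1/C$, condition (8) becomes
$$\frac r{r-L}+\frac{a}{1+bL/w}\ge\frac{1+a}{C}.\tag{11}$$
The function
$$F(s)=\frac1{1-sL/k}+\frac a{1+sbL/K}$$
is convex on $[0,k/L)$. By (3), $F(1)\ge(1+a)/C>F(0)$, so $F$ increases on $[1,k/L)$. Also $w\ge r+K-k\ge rK/k$. Hence the left side of (11) is at least $F(k/r)\ge F(1)$. This proves (11), and (10) gives (4).

**Proof of (ii).** We first describe a family of examples. Take disjoint sets $T$ and $S$ of sizes $k$ and $K$, with normalized indicator vectors $\mathbf u_T$ and $\mathbf u_S$. Choose a positive definite $2\times2$ matrix $\mathbf h$ and numbers $d_T,d_S>0$. Let $\mathbf G$ act

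- as $\mathbf h^{-1}$ on the span of $\mathbf u_T,\mathbf u_S$;
- as $d_T\mathbf I$ on the vectors supported on $T$ with zero sum;
- as $d_S\mathbf I$ on the vectors supported on $S$ with zero sum.

Put $\mathbf A=\mathbf G^{1/2}$ and $\mathbf x=\mathbf u_T$.

By symmetry, all sets obtained from $S$ by exchanging exactly $j$ indices have the same energy $f_j$. For $1\le j\le L$, their least-squares coefficients take one value on the inserted indices and one on the retained indices. Such vectors are exactly the vectors $\tilde{\mathbf v}$, with $j$ in place of $L$, for $\mathbf v$ in the span of $\mathbf u_T,\mathbf u_S$.

For these $\mathbf v$, the norm on the left of (6) does not depend on the random choice. The vectors $\mathbf e_T$ and $\mathbf e_S$ have zero sum, so the variance bounds are equalities with the constants $d_T$ and $d_S$. The minimization leading to (7) is therefore exact, and yields
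$$\frac1{f_0}=h_{TT},\qquad \frac1{f_j}=h_{TT}+\frac{j}{d_T(k-j)}-\frac{h_{TS}^2}{h_{SS}+(K-j)/(d_Sj)}.\tag{12}$$

To obtain $M<N$, append a diagonal block consisting of $n+1$ unit vectors in $\mathbb R^n$ with mutual inner products $-1/n$. Its RIC of order $s$ is $(s-1)/n$, which is at most $\delta$ for large $n$. The new columns are orthogonal to $\mathbf y$ and to the old columns. Inserting one is thus no better than inserting an unused index of $T$, and such an index exists because $L<k$. The best neighboring energy and the trap property are unchanged.

Now let $(a,b)$ attain the maximum in (3), and choose
$$d_T=d_S=1+\delta,\qquad \mathbf h=\alpha\begin{pmatrix}1+a&\sqrt{ab}\\ \sqrt{ab}&1+b\end{pmatrix}.$$
The eigenvalues of $\mathbf G$ are $1\pm\delta$. Equation (12) reads $1/f_j=\alpha F(j/L)$, and $F(1)=F(0)/C$. By convexity, the smallest of $f_0,\dots,f_L$ is $\min\{C,1\}f_0$. If $C>1$, convexity also gives $f_j>f_0$ for $1\le j\le L$, so $S$ is a trap.

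**Proof of (iii).** The expression maximized in (3), minus one, has the sign of $(k-L)ab-K-bL$. Substituting $a=\kappa-1-b$, this is the sign of
$$\Big(\kappa-\frac{k}{k-L}\Big)b-b^2-\frac K{k-L}.$$
If $\kappa\le k/(k-L)$, this is always negative. Otherwise its maximum is attained at $b=\frac12\big(\kappa-\frac k{k-L}\big)$, which lies in $[0,\kappa-1]$. That maximum has the sign of $\kappa-\kappa^*$.

Finally, when $C<1$ the energy strictly decreases as long as it is positive. There are finitely many candidate sets, so BEP reaches zero energy. □

For $k=K$, the condition $\kappa<\kappa^*$ is
$$\delta_{2K}<\delta^*(K,L)=1-\frac{2(K-L)}{(\sqrt K+\sqrt{K-L})^2}.\tag{13}$$
This threshold increases from $1/2$ to $1$ as $L/K$ runs from $0$ to $1$. It is below $1/\sqrt2$ for $L\le0.615K$. In that range, no descent rule matches the guarantee of $l_1$ minimization from every starting set.

The extremal matrix above does not have unit-norm columns. Requiring them raises the threshold. Define the increasing function
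$$\phi(p)=\sqrt{1-\frac{2}{1+p+\sqrt{5+2p}}},\qquad \phi(0)=\frac{\sqrt5-1}2 .$$

**Theorem 2.** *Let $1\le L<K$.*

*(i) If $\mathbf A$ has unit-norm columns and $\delta_{2K}<\phi\big(\frac{L-1}{K-L}\big)$, then BEP recovers every $K$-sparse signal from every starting set.*

*(ii) If $\phi\big(\frac{L}{K-L}\big)<\delta<1$, there is a matrix with unit-norm columns, $M<N$ and $\delta_{2K}\le\delta$ for which some $K$-sparse signal has a trap.*

*Proof.* The function $2c-2\sqrt{c+1}$ increases for $c\ge1$, and it equals $p$ at $c=(1+p+\sqrt{5+2p})/2$. Hence
$$p+2\sqrt{c+1}-2c\quad\text{has the sign of}\quad\phi(p)-\delta.\tag{14}$$

**Proof of (i).** Fix $\delta>0$ with $\delta_{2K}\le\delta<\phi\big(\frac{L-1}{K-L}\big)$. As before, assume $r>L$.

We first record a sufficient condition for (8), valid for any admissible $d$. Put
$$\Gamma=s_R+2\sqrt{\alpha\beta+s_Rs_W}-\alpha-\beta,\qquad t=\frac{\beta}{\beta+s_W}.$$
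With $m=\alpha+b'\in[\alpha,\beta]$, we have $a'b'=(m-\alpha)(\beta-m)$. The arithmetic-geometric mean inequality gives
$$s_R(m+s_W)-a'b'=m^2+\alpha\beta+s_Rs_W-(\alpha+\beta-s_R)m\ge\Gamma m .$$
Since $\alpha+a'\le\beta$, it follows that
$$\text{if }\Gamma>0,\text{ then (8) holds for all }0\le\mu\le\Gamma\alpha t/\beta^2.\tag{15}$$

Unit norms allow a smaller $d$. For distinct $i,j\in R$, the covariance of $\tilde v_i$ and $\tilde v_j$ is $-v_iv_j(r-L)/(L(r-1))$. Therefore
$$\mathbb E\|\mathbf A_R\mathbf e_R\|^2=\frac{r-L}{L}\cdot\frac{r\|\mathbf v_R\|^2-\|\mathbf A_R\mathbf v_R\|^2}{r-1}\le\Big(1+\frac{\delta}{r-1}\Big)\mathbb E\|\mathbf e_R\|^2 .$$
The same calculation on $W$ gives the factor $1+\delta/(w-1)$, and $w\ge r$. So $d=1+\delta\theta$ is admissible, where $\theta=1/(r-1)$.

Put $\nu=1/d$. Then $\nu\ge(r-1)/r$, $1-\nu=\delta\theta\nu$ and $s_Rs_W\ge\nu^2$. Moreover,
$$s_R=\theta\nu+\frac{r(L-1)\,\nu}{(r-L)(r-1)}\ge\theta\nu+\frac{L-1}{K-L}.$$
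The slope of $z\mapsto\sqrt{c+z^2}$ on $[0,1]$ is at most $1/\sqrt{c+1}$. Also $c+1\ge2+\delta^2+\delta^4\ge4\delta^2$. Thus
$$2\sqrt{c+1}-2\sqrt{c+\nu^2}\le\frac{2\delta\theta\nu}{\sqrt{c+1}}\le\theta\nu .$$
Combining these estimates and using (14),
$$\Gamma\ge\Gamma_{\mathrm u}:=\frac{L-1}{K-L}+2\sqrt{c+1}-2c>0.\tag{16}$$
By (15) and (10), every set of positive energy has a strictly better neighbor. This proves (i).

**Proof of (ii).** Put $p=L/(K-L)$, $\theta=1/(K-1)$ and $\zeta=p/(2c)$. By (14), $c(1-\zeta)=c-p/2>\sqrt{c+1}$. Since $c^2\delta^2=c^2-c$,
$$c^2(\delta^2-\zeta^2)-pc(1-\zeta)-1=(c-p/2)^2-(c+1)>0.\tag{17}$$
In particular $0<\zeta<\delta$. In the family of examples above, take $k=K$ and
$$\mathbf h^{-1}=\begin{pmatrix}1-\zeta&\sqrt{\delta^2-\zeta^2}\\ \sqrt{\delta^2-\zeta^2}&1+\zeta\end{pmatrix},\qquad d_T=1+\zeta\theta,\qquad d_S=1-\zeta\theta .$$
The spectrum of $\mathbf G$ lies in $[1-\delta,1+\delta]$. Its diagonal entries are $(1\mp\zeta)/K+(1-1/K)(1\pm\zeta\theta)=1$.

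Here $h_{SS}=c(1-\zeta)$ and $h_{TS}^2=c^2(\delta^2-\zeta^2)$. By (12), $f_j>f_0$ exactly when
$$c^2(\delta^2-\zeta^2)>\frac{j}{K-j}\cdot\frac{c(1-\zeta)}{1+\zeta\theta}+\frac1{1-\zeta^2\theta^2}.\tag{18}$$
The right side is largest at $j=L$. There it equals
$$pc(1-\zeta)+1+\frac{\zeta^2\theta}{1+\zeta\theta}\left[\frac{\theta}{1-\zeta\theta}-2c^2(1-\zeta)\right].$$
The bracket is negative, because $\theta/(1-\zeta\theta)\le1/(1-\zeta)$ and $c^2(1-\zeta)^2>1$. So (17) implies (18) for $1\le j\le L$, and $S$ is a trap. □

The two bounds in Theorem 2 have the same limit $\phi(\lambda/(1-\lambda))$ as $K\to\infty$ with $L/K\to\lambda<1$. In particular, single exchanges succeed whenever the columns have unit norm and $\delta_{2K}<(\sqrt5-1)/2$. No descent rule with $L=o(K)$ can improve this constant.

For comparison, the next example shows that BMP, with or without a descent test, stops short of (13).

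**Proposition 1.** *Let $1\le L<K$ and $1/(1+\sqrt{1-L/K})<\delta<1$. There are $\mathbf A$ with $M<N$ and $\delta_{2K+L}\le\delta$, a $K$-sparse $\mathbf x$, and a set $S$ disjoint from its support that BMP maps to itself. For $L\ge2$ the columns have unit norm.*

*Proof.* Take disjoint sets $S,P,R$ of sizes $K$, $L$, $K-L$, and a block diagonal Gram matrix. Its block on $S\cup R$ is $\mathbf I+\delta(\mathbf u_S\mathbf u_R^{\mathrm T}+\mathbf u_R\mathbf u_S^{\mathrm T})$. For $L\ge2$, its block on $P$ has unit diagonal and off-diagonal entries $\delta/(L-1)$. For $L=1$ that block is $1+\delta$. The spectrum lies in $[1-\delta,1+\delta]$. Append columns as in Theorem 1.

Choose $\tau$ with $1-\delta<\tau<\delta\sqrt{1-L/K}$. Let $\mathbf x$ equal $1$ on $R$ and $\tau$ on $P$. At the set $S$, the residual correlations are $(1+\delta)\tau$ on $P$, $1-\delta^2$ on $R$, and zero elsewhere. So the supplement set is $P$. The least-squares coefficients on $S\cup P$ are $\delta\sqrt{1-L/K}$ on $S$ and $\tau$ on $P$, so pruning returns $S$. □

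The bad sets constructed so far can also be produced by the initialization of [1], at the cost of one index.

**Proposition 2.** *Take a trap from Theorem 1 or 2, or the fixed point from Proposition 1, with parameters $K,k,L,\delta$. For any $\delta'\in(\delta,1)$ there is an instance of the same kind, with parameters $K+1,k+1,L,\delta'$, whose bad set is $\mathrm{maxind}\{\mathbf A^{\mathrm T}\mathbf y,K+1\}$. Unit column norms are preserved.*

*Proof.* Add a row and a new column $(1,\mathbf 0)$ with index $0$. Replace each old column $\mathbf a_i$ by $(\sigma,\sqrt{1-\sigma^2}\,\mathbf a_i)$ if $i\in S$, and by $(0,\mathbf a_i)$ otherwise. For small $\sigma>0$ and a large enough appended block, the relevant RIC is at most $\delta'$.

Give the signal the extra entry $x_0=X$. As $X\to\infty$, the entries of $\mathbf A^{\mathrm T}\mathbf y$ are $X$ at $0$, $\sigma X+O(1)$ on $S$, and $O(1)$ elsewhere. So the initial set is $\{0\}\cup S$ for large $X$.

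A set containing $0$ has the same residual as the corresponding old set. A candidate set omitting $0$ has energy at least $(1-\delta')X^2$. Traps therefore remain traps.

In Proposition 1 the supplement set is still $P$. The coefficients on $P$ are unchanged, those on $S$ grow, and the coefficient at $0$ is $X+O(1)$. So the fixed point persists. □

In particular, for $k=K\ge L+2$ and the initialization of [1], the best threshold of any descent rule lies between $\delta^*(K,L)$ and $\delta^*(K-1,L)$.

## 4. COMPUTATIONAL COMPLEXITY

Under the sufficient conditions above, convergence is geometric and tolerates noise. Define
$$\Gamma_{\mathrm g}=\alpha\left(\frac{L}{k-L}+2\sqrt{\kappa+\frac{K-L}{k-L}}-1-\kappa\right).$$
The inequality $\Gamma_{\mathrm g}>0$ is equivalent to $\big(\sqrt{\kappa+\frac{K-L}{k-L}}-1\big)^2<\frac K{k-L}$, and hence to $\kappa<\kappa^*$.

**Theorem 3.** *Let $1\le L<k\le K$ and $\delta_{K+k}\le\delta$, with $0<\delta<1$. Assume one of the following:*

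- *$\kappa<\kappa^*$, in which case put $\Gamma_0=\Gamma_{\mathrm g}$;*
- *$k=K$, the columns have unit norm and $\delta<\phi\big(\frac{L-1}{K-L}\big)$, in which case put $\Gamma_0=\Gamma_{\mathrm u}$.*

*Let $\epsilon=\min\{1,\Gamma_0\alpha/\beta^2\}$. For every $\mathbf y\in\mathbb R^M$ and every $k$-sparse $\mathbf x$, the iterates of BEP, held constant after it stops, satisfy*
$$f(T^l)\le\Big(1-\frac{\epsilon L}{4K}\Big)^l f(T^0)+\frac{12}{\epsilon^2}\|\mathbf y-\mathbf A\mathbf x\|^2.\tag{19}$$
*If $\mathbf y=\mathbf A\mathbf x\ne0$ and $\eta_{\min}=\min_{i\in T}|x_i|/\|\mathbf x\|$, exact recovery takes at most*
$$1+\frac{4K}{\epsilon L}\ln\frac{\kappa}{\eta_{\min}^2}\tag{20}$$
*iterations.*

*Proof.* Consider a step from $S$ to $S'$ with $r>L$. In the first case take $d=1+\delta$. Then $s_R\ge\alpha L/(k-L)$ and $s_Rs_W\ge\alpha^2(K-L)/(k-L)$, so $\Gamma\ge\Gamma_{\mathrm g}$. In the second case use (16). In both cases, (15) gives (9) with $\mu=\epsilon t$. Since $\beta d\ge1$, we also have $t\ge L/w\ge L/K$.

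Let $e_S^2$ and $e_T^2$ be the two quadratic terms in (5), and put $\mathbf q=(\mathbf H_{WW}+s_W\mathbf I)^{-1}\boldsymbol\xi_W$. By block elimination, the quadratic term in (7) equals
$$\boldsymbol\xi_W^{\mathrm T}\mathbf q+(\boldsymbol\xi_R-\mathbf H_{RW}\mathbf q)^{\mathrm T}\boldsymbol\Sigma^{-1}(\boldsymbol\xi_R-\mathbf H_{RW}\mathbf q).$$
Diagonalizing $\mathbf H_{WW}$ gives $\boldsymbol\xi_W^{\mathrm T}\mathbf q\le te_T^2$ and $\mathbf q^{\mathrm T}\mathbf H_{WW}\mathbf q\le t^2e_T^2$. Also $\mathbf H_{WR}(\mathbf H_{RR})^{-1}\mathbf H_{RW}\preceq\mathbf H_{WW}$. By (9) and the triangle inequality,
$$f(S')-\|\mathbf y_\perp\|^2\le te_T^2+\frac{(e_S+te_T)^2}{1+\epsilon t}\le\Big(1-\frac{\epsilon t}4\Big)e_S^2+\frac{3t}{\epsilon}e_T^2 .$$
The last step uses $(e_S+te_T)^2\le(1+\epsilon t/2)(e_S^2+2te_T^2/\epsilon)$ and $\epsilon,t\le1$.

With $Z=12f(T)/\epsilon^2$, it follows that
$$f(S')\le f(S)-\frac{\epsilon t}{4}\big(f(S)-Z\big).$$
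If $r\le L$, then $f(S')\le f(T)\le Z$. The energy never increases, so in every case $\max\{f-Z,0\}$ shrinks by the factor $1-\epsilon L/(4K)$ or better. Since $f(T)\le\|\mathbf y-\mathbf A\mathbf x\|^2$, this proves (19).

Without noise, $f(T^0)\le(1+\delta)\|\mathbf x\|^2$. A candidate set that misses an index of $T$ has energy at least $(1-\delta)\eta_{\min}^2\|\mathbf x\|^2$. These two bounds and (19) give (20). □

Exhaustive search over neighbors takes polynomial time for fixed $L$, but is impractical for large $L$. For $L=1$, the standard replacement formulas [9] make it cheap. Keep the quantities
$$\mathbf Q=(\mathbf A_S^{\mathrm T}\mathbf A_S)^{-1},\qquad \mathbf V=\mathbf A_S^\dagger\mathbf A,\qquad \mathbf z=\mathbf A_S^\dagger\mathbf y,\qquad \mathbf g=\mathbf A^{\mathrm T}(\mathbf y-\mathbf A_S\mathbf z),$$
and the squared distances $\omega_j$ from $\mathbf a_j$ to the span of $\mathbf A_S$. Replacing $i\in S$ by $j\notin S$ gives the energy
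$$f(S)+\frac{z_i^2}{Q_{ii}}-\frac{(g_j+V_{ij}z_i/Q_{ii})^2}{\omega_j+V_{ij}^2/Q_{ii}} .$$
All pairs are scored in $O(KN)$ operations. The stored quantities are refreshed by rank-one updates and a bounded number of matrix-vector products. After an $O(KMN)$ setup, an iteration therefore costs $O(MN)$, the same order as the correlation step of BMP. For unit-norm columns and $\delta<(\sqrt5-1)/2$, the constant $\epsilon$ for this algorithm depends only on $\delta$.

## 5. NUMERICAL VALUES

Table 2 evaluates the formulas above to three decimals. No simulation is involved. The last three rows refer to arbitrary starting sets. By Proposition 2, their limits as $K\to\infty$ also apply to the initialization of [1].

**Table 2.** RIC bounds as functions of $L/K$

| $L/K$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| Sufficient for BMP by [1] (order $2K+L$) | 0 | 0.008 | 0.019 | 0.036 | 0.050 |
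| BMP can fail above (order $2K+L$) | 0.500 | 0.513 | 0.536 | 0.586 | 0.667 |
| Exact limit of descent rules (order $2K$) | 0.500 | 0.526 | 0.569 | 0.657 | 0.778 |
| Same, unit-norm columns, $K\to\infty$ | 0.618 | 0.641 | 0.679 | 0.755 | 0.852 |

At the size $L=0.25K$ recommended in [1], no redesign within the class of descent rules can pass about $0.569$. With unit-norm columns and large $K$, the limit is about $0.679$. For $2\le L\le0.6K$, Proposition 1 and Theorem 2 give matrices on which BMP has a wrong fixed point, although best single exchanges recover every $K$-sparse signal from every start.

## 6. CONCLUSION

For every $L<K$, we found the exact RIC threshold and the exact one-step contraction factor available to backtracking rules that never increase the residual. For unit-norm columns we found the threshold asymptotically. When $L=o(K)$, the limiting thresholds are reached by single exchanges at $O(MN)$ cost per iteration.

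Two questions are not settled here. One is the exact threshold of BMP itself at a fixed ratio $L/K$, which Proposition 1 only bounds from above. The other is how closely an efficient rule can approach (13) when $L$ is proportional to $K$.
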